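# RWKV-7 as Released: The Exact Power of Strictly Stable State Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

The proof that RWKV-7 recognizes every regular language uses gate values that the released architecture cannot produce. We determine exactly which regular languages the released architecture recognizes at all lengths, with bounded states and a positive output margin. At head size $d\ge3$ there are two conditions. A long enough run of any one letter must reset the minimal automaton, and every simple group dividing its monoid must be a quotient of a finite subgroup of $O(d-1)$.

The same conditions bind every linear recurrent network with continuous gates whose transitions have spectral radius below one. RWKV-7 is therefore as expressive on regular languages as any such network, dense ones included. The class excludes parity but contains $\mathsf{NC}^1$-complete languages, which three layers recognize without any negative eigenvalue.

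This power comes from the time-varying vector learning rate. It makes the transition family unstable, with joint spectral radius tending to $2/\sqrt3$, and it lets products of transitions realize every matrix with determinant in $[0,1)$. With a scalar or constant learning rate, only languages decided by a bounded suffix remain.

## 1 Introduction

Non-diagonal linear RNNs were designed in part to track state. RWKV-7 (Peng et al., 2025) is a leading example. Its heads multiply their state by
$$\operatorname{diag}(w_t)-c\,\hat\kappa_t^T(a_t\odot\hat\kappa_t).$$
Its authors proved that these products stay bounded when $a_t$ is constant, and that four layers can recognize any regular language.

Neither result covers the architecture that was trained. There $a_t$ varies with time, $c=1$, and every decay lies in $(0.545\ldots,1)$. The expressivity proof uses $c=2$ and $w=1$. It passes to $c=1$ by halving the transitions, which needs the forbidden decay $1/2$. Halving also shrinks the state exponentially, and a normalization with $\epsilon>0$ does not undo this.

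The gap matters because every released transition has real eigenvalues strictly inside the unit disc. Recent results say that closely related strictly stable networks track no nontrivial group at all (Li et al., 2026). We settle both the stability and the expressivity of the released architecture. Table 1 summarizes the outcome.

| State evolution | Regular languages reliably recognized |
|---|---|
| RWKV-7 with scalar or constant $a_t$ | Exactly those decided by a bounded suffix |
| **RWKV-7 as released, head size $d\ge3$** | **Exactly those satisfying (R) and (G) of Theorem 3** |
| The same, with eigenvalues restricted to $[0,1)$ | The same class |
| Dense $d\times d$ transitions of spectral radius below one | The same class |
| RWKV-7 with saturating gates and free head size | Exactly those in which every letter acts aperiodically |

*Table 1. Reliable recognition means bounded states and a positive margin at all lengths.*

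This paper contributes:

- An **exact characterization** for the full architecture, including its clamp, normalizations, tied keys and head size (Theorem 3).
- **Hard state tracking without negative eigenvalues.** When moves are followed by a separator token, head size 64 tracks permutations of 64 objects. No depth or width tracks 65 (Corollary 1).
- A **sharp answer to the stability question** for time-varying $a_t$ (Theorem 1).
- A **description of all products** of released transitions with nonnegative spectrum (Theorem 2).

## 2 Background

**Constructions.** Peng et al. (2025) cut the input into blocks and apply the transition of one block, factor by factor, while reading the next. We reuse this idea. It has been extended to DeltaProduct (Siems et al., 2025), to weighted automata (Merrill et al., 2026), and to a three-layer Complex KDA network (Siems et al., 2026). These constructions rely on transitions with eigenvalues on the unit circle, both for the factors and for the clock that marks the blocks. We have to build both without them.

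**Eigenvalue obstructions.** Grazzi et al. (2024) showed that nonnegative eigenvalues prevent parity in their finite-precision model. Li et al. (2026) showed that bounded stacks of strictly stable convex gradient updates recognize only star-free regular languages with a margin. Our Proposition 1 is a repeated-letter argument of the same kind. RWKV-7 escapes the star-free bound because its update is not a gradient step in any fixed metric. Petty et al. (2026) showed that general matrices with nonnegative eigenvalues can recognize certain periodic languages.

**Group obstructions.** The Orbit paper (arXiv:2612.47027, Theorem 13) shows that groups tracked with bounded states and a margin are built from quotients of finite orthogonal groups in the head dimensions. Our Lemma 5 is a version of this obstruction in which strict stability costs one further dimension. The main new content of Theorem 3 is that RWKV-7 attains the resulting bound.

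**Instability.** Siems et al. (2025) noted that RWKV-7's copy matrices, which use $c=2$, are expansive and can destabilize the recurrence. Time-varying diagonal step sizes are also known to endanger LMS filters (Dallinger and Rupp, 2013). Lin et al. (2026) observed state overflow in a trained RWKV-7. We determine the worst growth rate of the released family.

## 3 Architecture

Vectors are rows, and $e_i$ is the $i$th unit vector. We use the network of Peng et al. (2025, Section 4), with the normalizations of their pseudocode.

A normalized token embedding enters a residual stream in $\mathbb R^D$. Each layer adds to it a time-mixing block and then an MLP with $4D$ squared-ReLU units. Each block reads the stream through a LayerNorm,
$$x\mapsto g\odot\frac{x-\operatorname{mean}(x)}{\sqrt{\operatorname{var}(x)+\epsilon}}+b,$$
followed by token shift, a learned interpolation with the previous input.

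From its input $x$, time mixing computes linear projections $r,k,v'$ and
$$a=\operatorname{sigmoid}(xU_aU_a'+b_a),\qquad w=\exp\!\big(-e^{-1/2}\operatorname{sigmoid}(\tanh(xU_w)U_w'+b_w)\big),$$
$$\kappa=k\odot\xi,\qquad \tilde k=k\odot(1+\alpha\odot(a-1)).$$
The value $v$ is a gated interpolation between $v'$ and the first layer's $v'$. Each head of size $d$ sets $\hat\kappa=\kappa/\max(\|\kappa\|,\epsilon)$ and updates a state, initially zero, by
$$S_t=S_{t-1}A_t+v_t^T\tilde k_t,\qquad A_t=\operatorname{diag}(w_t)-\hat\kappa_t^T(a_t\odot\hat\kappa_t).$$
It outputs $\operatorname{LayerNorm}(r_tS_t^T)$ plus a bonus term. The outputs are gated and projected into the stream. A final LayerNorm and a linear map give a logit.

The constants $\epsilon\in(0,1)$ are fixed. The depth, the width $D$ and the inner dimensions of the gates are free. Weights and arithmetic are real.

**Definition 1.** The network reads a beginning-of-sequence token (BOS) at time $0$ and then a word $\sigma_1\sigma_2\cdots$ over $\Sigma$. It recognizes $L$ *with a margin* if, for some $\gamma>0$, the last logit is at least $\gamma$ on $L$ and at most $-\gamma$ off $L$. It recognizes $L$ *reliably* if, in addition, its states are bounded uniformly over all inputs.

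**Transitions.** Put $w_0=\exp(-e^{-1/2})$ and
$$\mathcal T_d=\{\operatorname{diag}(w)-\kappa^T(a\odot\kappa):\ w\in(w_0,1)^d,\ a\in(0,1)^d,\ \|\kappa\|=1\}.$$
As Peng et al. observe,
$$\operatorname{diag}(a)^{1/2}A\operatorname{diag}(a)^{-1/2}=\operatorname{diag}(w)-y^Ty,\qquad y=\kappa\odot\sqrt a. \tag{1}$$
So all eigenvalues are real and lie in $(w_0-1,1)$, also when $\|\kappa\|<1$.

Let $\mathcal T_d^+$ consist of the members of $\mathcal T_d$ with no negative eigenvalue. It contains the *erasers* $E_i=\frac34(I-e_i^Te_i)$. If $A\in\mathcal T_d^+$, then $\lambda A\in\mathcal T_d^+$ for all $\lambda$ near $1$, since $w$ and $a$ can be scaled together.

Our lower bounds hold for a much wider class of networks.

**Definition 2.** A *stable cascade* of head size $d$ has configurations $z=(z^1,\dots,z^m)$, with *cells* $z^j\in\mathbb R^d$. A letter acts by $z^j\mapsto z^jA+b$. Here $A$ and $b$ depend on the letter and, continuously, on the old values of $z^1,\dots,z^{j-1}$. Every $A$ has spectral radius below one. The output is a continuous function of $z$.

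An RWKV-7 network is a stable cascade. List its token-shift buffers and the rows of its head states in the order in which they are computed, and store the logit last. Buffers are split into cells with $A=0$. We write $zu$ for the configuration reached from $z$ on the word $u$.

## 4 Transition Matrix Products and Stability

The joint spectral radius of a set of matrices is $\lim_{T\to\infty}\sup\|A_1\cdots A_T\|^{1/T}$, where the supremum is over sequences from the set.

**Theorem 1.** *Every $A\in\mathcal T_d$ has $\|A\|_2\le2/\sqrt3=1.15470\ldots$. For $d\ge5$, the joint spectral radius of $\mathcal T_d^+$ is at least*
$$\max\big(1.1546,\ 2^{-1/d}\cdot2/\sqrt3\big).$$
*Hence the joint spectral radii of $\mathcal T_d$ and $\mathcal T_d^+$ both tend to $2/\sqrt3$.*

*Proof.* **Upper bound.** Given $x$, put $y=(x\kappa^T)\kappa$, so that $\|y\|^2=xy^T$. Then $(xA)_i=w_ix_i-a_iy_i$. By convexity in $(w_i,a_i)\in[0,1]^2$,
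$$(xA)_i^2\le\max\{x_i^2,\ y_i^2,\ (x_i-y_i)^2\}\le\tfrac43(x_i^2-x_iy_i+y_i^2).$$
Summing over $i$ gives $\|xA\|^2\le\frac43\|x\|^2$.

**Lower bound.** Let $\|x\|=1$, and let the restriction $x_J$ to a set $J$ of coordinates have norm $s\in(0,1)$. Take
$$w=\mathbf 1,\qquad a=\beta\mathbf 1_J,\qquad \kappa=\frac{x-x_J/s}{\sqrt{2-2s}},\qquad 0\le\beta\le1.$$
This matrix fixes the coordinates of $x$ outside $J$ and multiplies those in $J$ by $1+\beta(1-s)/(2s)$. Its eigenvalues are $1$ and $1-\beta(1-s)/2$, so it is a limit of members of $\mathcal T_d^+$. Allowing such limits does not change the supremum over products of a fixed length.

Let $x$ be proportional to $(1,\theta,\dots,\theta^{d-1})$ with $\theta>1$. Let $J$ index its $p$ smallest entries, where $1\le p<d$. Put $\lambda=\theta^p$ and $\mu=\theta^d$, so that $s^2=(\lambda^2-1)/(\mu^2-1)$. Multiplying $x_J$ by $\mu$ turns $x$ into a permutation of $\lambda x$, so the step can be repeated forever. It is available when $\mu\le(1+s)/(2s)$, that is, when
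$$\lambda^2\le\frac43-\frac{(\mu-2)^2}{3(2\mu-1)^2}. \tag{2}$$

Taking $\mu=2$ and $p=\lfloor d\log_2(2/\sqrt3)\rfloor$ gives $\lambda\ge2^{-1/d}\cdot2/\sqrt3$.

For $d=5$, take $p=1$ and $\lambda=1.1546$. Then $2.05<\mu<2.06$, so the subtracted term in (2) is below $1.4\cdot10^{-4}$. Since $\frac43-\lambda^2>2.3\cdot10^{-4}$, condition (2) holds. Padding with zeros covers $d>5$. ∎

So the stability theorem of Peng et al. does not extend to time-varying $a_t$. The next result shows that the expansion can be steered exactly.

**Theorem 2.** *For $d\ge2$, the nonempty finite products of members of $\mathcal T_d^+$ are exactly the real $d\times d$ matrices with $0\le\det<1$.*

*Proof.* Let $\mathcal S$ be the set of products. Each has determinant in $[0,1)$. For the converse we combine density with an interior point, a standard device in geometric control (cf. Jurdjevic and Sussmann, 1972).

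**Density.** Apply Lemma 1 below with $p=e_i$, $q=se_j$ and $\Gamma=0$, where $i\ne j$ and $s\neq0$. Then $A(1/m)^m\to I+se_i^Te_j$. These matrices generate $SL_d(\mathbb R)$, which therefore lies in the semigroup $\overline{\mathcal S}$. Letting $a\to0$ and taking powers gives $\lambda I\in\overline{\mathcal S}$ for $0<\lambda\le1$. So $\overline{\mathcal S}$ contains every matrix with $0<\det\le1$.

**Interior points.** Let $P$ be symmetric, with orthonormal eigenvectors $f_i$ and eigenvalues $\lambda_i\in(0,1)$. For $\omega<1$ close to $1$,
$$P=\prod_{i=1}^d\big(\omega I-(\omega-\lambda_i\omega^{1-d})f_i^Tf_i\big)\in\mathcal S.$$
Let $\Lambda$ be diagonal with distinct entries $\lambda_i\in(0,1)$. Multiplication of two symmetric matrices has derivative $(X,Y)\mapsto X\Lambda+\Lambda Y$ at $(\Lambda,\Lambda)$. On the pair of entries $(i,j),(j,i)$ this map has determinant $\lambda_j^2-\lambda_i^2\ne0$, and it also reaches every diagonal. It is therefore onto, so $\Lambda^2$ is an interior point of $\mathcal S$.

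**Invertible targets.** Given $0<\det M<1$, choose $\Lambda$ with $\det\Lambda^2\ge\det M$. Take $M'\in\mathcal S$ close to $M\Lambda^{-2}$. Then $M'^{-1}M$ is close to $\Lambda^2$, so it lies in $\mathcal S$. Hence $M\in\mathcal S$.

**Singular targets.** A matrix of rank $r<d$ equals $XE_{r+1}\cdots E_dY$ for some invertible $X$ and $Y$. Rescaling the last column of $X$ or the last row of $Y$ leaves this product unchanged. We may therefore assume $\det X=\det Y=\frac12$ and apply the previous case. ∎

**Lemma 1.** *Let $p,q$ be nonzero vectors with disjoint supports, and let $\Gamma$ be diagonal and nonnegative. For small $\eta>0$ there is a continuous curve of invertible matrices $A(\eta)\in\mathcal T_d^+$ with*
$$A(\eta)=I+\eta(p^Tq-\Gamma)+O(\eta^{3/2}).$$

*Proof.* Moving a scalar from $p$ to $q$, assume $\|p\|=1$. Let $\kappa$ be the normalization of $p-\sqrt\eta\,q$. Let $a_i=\sqrt\eta$ on the support of $q$ and $a_i=\eta^2$ elsewhere. Let $w_i=1-\eta\Gamma_{ii}-\eta^2$.

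Then $\kappa=p+O(\sqrt\eta)$ and $a\odot\kappa=-\eta q+O(\eta^2)$, which gives the expansion. The eigenvalues are real and near $1$, hence positive. ∎

Thus the vector learning rate lets a head read along one direction and write, with either sign, along another.

## 5 Expressivity of the Released Architecture

Let $L$ be regular, and let $Q$ be the state set of its minimal deterministic automaton (DFA). The *syntactic monoid* of $L$ consists of the maps that words induce on $Q$. A group *divides* it if it is a quotient of a subgroup of this monoid.

### 5.1 Warmup: Long Runs Erase Memory

**Proposition 1.** *If a stable cascade recognizes $L$ with a margin, then every letter has a power that maps all of $Q$ to one state. Bounded states are not required.*

*Proof.* Fix a letter $\sigma$. We show by induction on cells that $z\sigma^t$ converges to a limit independent of $z$.

If the earlier cells converge in this way, the coefficients of cell $j$ converge to some $A,b$ independent of $z$. Put $z^*=b(I-A)^{-1}$ and choose a norm in which $\|A\|<\theta<1$. For large $t$,
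$$\|z^j_{t+1}-z^*\|\le\theta\|z^j_t-z^*\|+o(1),$$
so $z^j_t\to z^*$.

For fixed words $u,u'$, the output on $u\sigma^tu'$ therefore has a limit independent of $u$. By the margin, this limit is nonzero. Finitely many $u$ reach all states, and finitely many $u'$ distinguish them. So for large $t$ all the words $u\sigma^t$ reach the same state. ∎

In particular, no released RWKV-7 network recognizes parity with a margin.

### 5.2 Main Result: The Regular Languages of RWKV-7

**Theorem 3.** *Let $d\ge3$ and let $L$ be regular. The following are equivalent.*

1. *An RWKV-7 network of head size $d$ reliably recognizes $L$.*
2. *A stable cascade of head size $d$ reliably recognizes $L$.*
3. *$L$ satisfies both of these conditions:*
   - **(R)** *Every letter has a power that maps all of $Q$ to one state.*
   - **(G)** *Every simple group dividing the syntactic monoid is a quotient of a finite subgroup of $O(d-1)$.*

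*The network in (1) can be chosen with all transitions in $\mathcal T_d^+$. If $|Q|<d$, then (R) alone suffices, and three layers are enough.*

*Proof.* Section 3 shows that (1) implies (2). Proposition 1 and Lemma 5 show that (2) implies (3). Assume (3).

**Construction overview.** The residual stream holds a *record*, a finite-valued summary of the input so far. The first record is the current token. Two kinds of layer extend it:

- A *window layer* appends the last $K$ records (Lemma 4).
- A *state layer* runs $h_t=h_{t-1}A+\nu\kappa$, where the record selects a transition $A$, its key $\kappa$ and a scalar $\nu$. It appends $h_t$ at designated times, provided that $h_t$ takes finitely many values at those times (Lemma 3).

Theorem 2 lets a head apply any block transition exactly, given enough steps. We also need a clock to mark the blocks, and by Proposition 1 no clock survives a long run of one letter. We therefore drive the clock by changes of letter. After a long run we restart the computation, which (R) permits.

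**Linear components.** Call an automaton *linear* if its states are finitely many nonzero vectors in $\mathbb R^{d-1}$ and its inputs act by matrices from a finite monoid. If $|Q|<d$, one-hot coding makes the DFA itself linear.

In general we use the theorem of Krohn and Rhodes (1965). It says that the DFA is a homomorphic image of a subautomaton of a cascade with two kinds of component:

- two-state automata whose inputs act as identities or constants;
- simple groups dividing the monoid, acting on themselves.

Components of the first kind are linear because $d-1\ge2$. For a group $G$, condition (G) gives a finite $\tilde G\le O(d-1)$ mapping onto it. Replace $G$ by $\tilde G$, lifting its inputs arbitrarily, and identify $\tilde G$ with the orbit of a vector with trivial stabilizer.

The DFA is thus simulated by linear components with
$$x^j_t=x^j_{t-1}M^j_t,$$
where $M_t^j$ depends only on $\sigma_t$ and $x^1_{t-1},\dots,x^{j-1}_{t-1}$.

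**Anchors and ticks.** By (R), choose $n$ such that every $\sigma^n$ is constant on $Q$. Call time $t$ an *anchor* if $t=0$ or the last $n$ letters are equal. At an anchor, the current token determines the DFA state. There we restart the components from a fixed preimage of that state. The *age* of a time is its distance from the latest anchor.

Order the alphabet, and call $t\ge3$ a *tick* if $\sigma_{t-2}\le\sigma_{t-1}>\sigma_t$. Two ticks are never adjacent. In a stretch without ticks, the letters first strictly decrease and then weakly increase, so they form at most $2|\Sigma|$ runs. Hence any $C=2n|\Sigma|$ consecutive times include a tick or an anchor.

**Constants.** We make four choices, in this order.

- For each matrix $P$ in the components' monoids, fix a factorization of the singular $d\times d$ matrix $P\oplus0$ over $\mathcal T_d^+$, using Theorem 2.
- Take $N$ at least the length of every such factorization and large enough for Lemma 2. Let $T_1,T_2,\Pi,c$ be as in that lemma.
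- Take $\rho\in(\frac34,1)$ so close to $1$ that $\rho^{-j}F\in\mathcal T_d^+$ for $0\le j\le CN$, whenever $F$ is $T_1$ or one of the fixed factors.
- Put $K=3CN+d+n+3$.

For a unit vector $\kappa$, the matrix $I_\kappa=\rho I-\frac14\kappa^T\kappa$ lies in $\mathcal T_d^+$. It multiplies every vector orthogonal to $\kappa$ by $\rho$. Applying it is called *idling*.

The first layer is a window layer on the tokens.

**Restarting a head.** At ages $0,\dots,d-1$, every state layer applies $E_1,\dots,E_d$ in turn and is not read. If no new anchor intervenes, its state is then exactly zero. At age $d$ it writes a chosen vector $h\ne0$, using $\kappa=h/\|h\|$, $\nu=\|h\|$ and $A=I_\kappa$. Call this time $b_0$. At all other times $\nu=0$.

The next two steps describe what happens from $b_0$ until the next anchor.

**The clock.** The second layer writes $c$ at time $b_0$ and counts the later ticks.

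- At such a tick it applies $\rho^{-j}T_1$, where $j<C$ is the number of idle steps immediately before.
- At the following time it applies $T_2$.
- Otherwise it idles, with a key orthogonal to $\Pi$.

The token window determines all these choices. At the $k$th tick the state is $c(T_1T_2)^{k-1}T_1$. At other times it is $\rho^jc(T_1T_2)^k$, where $k$ ticks have been counted and the last $j$ steps were idle. By Lemma 2 these are finitely many vectors, and together with the window they determine $k\bmod N$.

Let $b_i$ be the time of tick number $iN$. Call $(b_{i-1},b_i]$ *block $i$*. Its length is between $N$ and $CN$. The record now locates the current block and the two before it, where they exist.

**Simulating a component.** Suppose that the record determines the last $K$ matrices $M_s$ of a component $x$. At ages up to $d$ it then determines $x_t$, because $x$ was restarted at the anchor. Let $P_i$ be the product of the $M_s$ over block $i$.

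A state layer writes $(x_{b_0},0)$ at time $b_0$ and idles with key $e_d$ through block $1$. Let $j_i$ be its number of idle steps in block $i$. In block $i+1$ it applies the factors of $P_i\oplus0$ one per token, with the first factor multiplied by $\rho^{-j_i}$. It then idles with key $e_d$ until the block ends. The factors fit because the block has length at least $N$. All choices depend only on the current block and the two before it.

By induction on $i$,
$$h_{b_i}=\rho^{j_i}(x_{b_{i-1}},0).$$
So $h_t$ takes finitely many values, and the layer appends it to the record.

The new record determines $x_t$. In block $i+1$, apply to $h_t$ the factors not yet used, or divide out the idle steps if none remain. This gives $(x_{b_i},0)$, and $x_t=x_{b_i}M_{b_i+1}\cdots M_t$.

**Output.** The first component depends only on the tokens, so the third layer simulates it. Each further component takes one window layer, which supplies its matrices, and one state layer. The last record determines the DFA state, and the output map sends it to $\pm1$.

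Window heads are bounded. A state layer takes finitely many values except while it erases, and erasing does not increase its norm. So recognition is reliable. ∎

For any language $L$, let $L^\#$ be obtained by putting a new symbol $\#$ after every letter.

**Corollary 1.**

1. *For every regular $L$, three RWKV-7 layers of head size $2|Q|+2$ reliably recognize $L^\#$.*
2. *Some $\mathsf{NC}^1$-complete language is reliably recognized at head size $4$. At head size $64$, three layers suffice for such a language.*
3. *Let $W_n$ be the set of words over $\mathrm{Sym}(n)$ whose product is the identity. A network of head size $64$ can reliably recognize $W_n^\#$ if and only if $n\le64$.*

*Proof.* The language $L^\#$ has a DFA with $2|Q|+1$ states, in which every doubled letter leads to a dead state. So (R) holds, which proves (1).

The language $L$ is an inverse homomorphic image of $L^\#$. Conversely, $L^\#$ is the intersection of an inverse homomorphic image of $L$ with $(\Sigma\#)^*$, whose monoid has no nontrivial subgroup. So the two monoids have the same simple divisors.

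For (2), use the word problem of $\mathrm{Alt}(5)\le O(3)$ at head size $4$. At head size $64$, use the five-state language of words over $\mathrm{Sym}(5)$ whose product fixes $1$. Both are $\mathsf{NC}^1$-complete (Barrington, 1989), with or without separators.

For (3), note that $\mathrm{Sym}(64)\le O(63)$. In the other direction, every finite subgroup of $GL_{63}(\mathbb C)$ has an abelian normal subgroup of index at most $64!$ (Collins, 2007). It cannot map onto the simple group $\mathrm{Alt}(65)$, whose order is larger. ∎

### 5.3 Lemmas for Theorem 3

Ticks can be only two steps apart, so the clock must advance in two transitions.

**Lemma 2.** *Let $d\ge3$. For every sufficiently large $N$ there are invertible $T_1,T_2\in\mathcal T_d^+$, a plane $\Pi$ invariant under $T_1T_2$, and $c\in\Pi$ such that the sequence $c(T_1T_2)^k$ has least period $N$.*

*Proof.* Let $A(\eta)$ be the curve of Lemma 1 for $p=e_1$, $q=e_2+e_3$, $\Gamma=e_3^Te_3$. Let $B(\eta)$ be the curve for $p=4(e_3-e_2)$, $q=e_1$, $\Gamma=0$. Then
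$$A(\eta)B(\eta)=I+\eta(Z\oplus0)+O(\eta^{3/2}),\qquad Z=\begin{pmatrix}0&1&1\\-4&0&0\\4&0&-1\end{pmatrix}.$$
The characteristic polynomial of $Z$ is $z^3+z^2+4=(z+2)(z^2-z+2)$. So $\zeta=(1+i\sqrt7)/2$ is a simple eigenvalue of $Z\oplus0$.

It follows that $A(\eta)B(\eta)$ has an eigenvalue $\mu(\eta)=1+\eta\zeta+o(\eta)$ that is continuous in $\eta$. For small $\eta$ we have $|\mu|>1$ and $\arg\mu>0$, and $\mu\to1$ as $\eta\to0$. For every large $N$, the intermediate value theorem gives a small $\eta$ with $\arg\mu=2\pi/N$.

Put $T_1=A(\eta)/|\mu|$ and $T_2=B(\eta)$. The decays of $T_1$ are still below $1$ and close to it, so $T_1\in\mathcal T_d^+$. The product $T_1T_2$ has the eigenvalue $e^{2\pi i/N}$. Let $\Pi$ be the associated real plane and $c$ any nonzero vector in it. ∎

We now implement the two kinds of layer. Say that the stream *carries the record* $R_t$ if:

- $R_t$ takes finitely many values and determines the current token;
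- the stream contains the one-hot code of $R_t$;
- the stream has mean zero, and its norm is a function of $R_t$.

The last condition matters because the gates must be exact, while LayerNorm rescales their input by the norm of the whole stream.

**Common settings.** Every quantity is written into fresh coordinates together with its negative, which keeps the mean at zero. The embedding carries the token as the first record. Later LayerNorms have gain $1$ and bias $0$, except for one unused stream coordinate that supplies the constant $1$. We switch off token shift and the bonus, fix the output gate at $1$, and put $\xi=\mathbf 1$ and $\alpha=0$. Thus $\tilde k=\kappa=k$.

After LayerNorm, the code of $R_t$ is multiplied by a positive number that depends only on $R_t$. So $r,k,v',w,a$ can be any functions of $R_t$ within their ranges, and so can a final logit. The same holds for $v$: fix the interpolation weight at $\frac12$ and compensate for the first layer's value, which depends only on the token. Unused heads get the transition $E_1$ and the value $0$.

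Three squared-ReLU units compute
$$\tfrac12\big((s+1)_+^2-2s_+^2+(s-1)_+^2\big),$$
which is $0$ for $s\le-1$ and $1$ for $s\ge1$. Suppose that a linear functional of the MLP input sends finitely many classes into disjoint compact intervals. Differences of shifted and scaled copies of this function then give the exact one-hot code of the class. We take $D$ large enough for all the coordinates, heads and units required.

**Lemma 3 (state layer).** *Let the stream carry $R_t$. Assign to each record a transition $A\in\mathcal T_d^+$ with key $\kappa$, a scalar $\nu$, and a flag. Let $h_{-1}=0$ and $h_t=h_{t-1}A+\nu\kappa$. If $h_t$ takes finitely many values at flagged times, one layer can extend the record by $h_t$ at those times.*

*Proof.* Use $d$ heads, each with transition $A$ and value $\nu(e_1-e_2)$. Each has state $(e_1-e_2)^Th_t$. Head $i$ uses $r=e_i$ at flagged times and $r=0$ otherwise.

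At a flagged time, head $i$ outputs $(e_1-e_2)\,h_{t,i}/\sqrt{2h_{t,i}^2/d+\epsilon}$, which is injective in $h_{t,i}$. Write these outputs into the stream. Its norm is now a function of the extended record.

After LayerNorm, the old code and the new outputs form one of finitely many vectors, a different one for each extended record. A generic linear functional separates them, so the MLP can write the new code. ∎

**Lemma 4 (window layer).** *Let $d\ge3$ and let the stream carry $R_t$. For any function $\phi$ of the record and any $K$, one layer with bounded states and transitions in $\mathcal T_d^+$ can extend the record by $\phi(R_t),\dots,\phi(R_{t-K+1})$.*

*Proof.* We use a Cantor code, as in Siegelmann and Sontag (1995). Number the values of $\phi$ by $1,\dots,m$, use $0$ for negative times, and put $\lambda=1/(m+2)$. Choose orthonormal vectors $f,f'\in\mathbb R^d$ of mean zero.

One head uses $k=r=e_1$ and $A=\frac34I-(\frac34-\lambda)e_1^Te_1$. Its value is $\phi(R_t)f+f'$ at BOS and $\phi(R_t)f+(1-\lambda)f'$ afterwards. Then
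$$rS_t^T=s_tf+f',\qquad s_t=\sum_{i\ge0}\lambda^i\phi(R_{t-i}).$$
Put $\beta=\sqrt{1+d\epsilon}$. The normalized head output is $\sqrt d\,(s_tf+f')/\sqrt{s_t^2+\beta^2}$. A fixed linear map sends it to
$$\frac{(s_t,\beta)}{\sqrt{s_t^2+\beta^2}},$$
which we write into the stream. This is a unit vector. So the norm of the stream is still a function of $R_t$, although $s_t$ takes infinitely many values.

For distinct windows, the sums of the first $K$ terms of $s_t$ differ by at least $\lambda^{K-1}$. The remaining terms add between $0$ and $\frac m{m+1}\lambda^{K-1}$. So distinct windows place $s_t$ in disjoint compact intervals.

The first written coordinate increases strictly with $s_t$, and LayerNorm scales it by a function of $R_t$. Adding offsets that depend on $R_t$ gives a linear functional that separates all extended records. The MLP writes the new code. ∎

**Lemma 5.** *If a stable cascade of head size $d\ge3$ reliably recognizes $L$, then (G) holds.*

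*Proof.* We use three standard facts.

- The pointwise closure of a semigroup of continuous self-maps of a compact Hausdorff space is compact and closed under composition (Ellis, 1969).
- A compact topological semigroup $\Gamma$ has an idempotent $\iota$ such that $\iota\Gamma\iota$ is a compact group (Numakura, 1952).
- A compact Lie group has a finite subgroup that meets every connected component (Borel and Serre, 1964).

Suppose that a simple divisor $G$ violates (G). By the third fact, no compact subgroup of $O(d-1)$ maps continuously onto $G$.

**A continuous label.** Let $X$ be the closure of the reachable configurations, which is compact. By the margin, the sign of the output on $zu$ is locally constant in $z\in X$ for each word $u$. Finitely many such signs determine the DFA state. So there is a continuous $\pi:X\to Q$ that agrees with the DFA and satisfies $\pi(zu)=\pi(z)u$.

Let $H$ be a subgroup of the syntactic monoid that maps onto $G$. Let $U$ be the semigroup of nonempty words acting as elements of $H$, and let $\chi:U\to G$ be the induced surjection.

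Run $|Q|$ copies of the cascade side by side, one started at a reachable configuration for each DFA state. This is again a stable cascade. Let $Y$ be the closure of the configurations that it reaches on words of $U$. Applying $\pi$ to every copy recovers the action of the word. We obtain a continuous label $\ell:Y\to G$ with $\ell(yu)=\ell(y)\chi(u)$.

Let $\mathcal E$ be the closure of $\{(y\mapsto yu,\ \chi(u)):u\in U\}$ in $Y^Y\times G$. It is compact and closed under composition. Every $(e,g)\in\mathcal E$ satisfies
$$\ell(ye)=\ell(y)g. \tag{3}$$
Moreover, the first $j$ cells of $ye$ depend only on the first $j$ cells of $y$.

**Fixing one cell at a time.** Let $p$ consist of the first few cells of a point of $Y$. Let $\mathcal E_p$ be the closed subsemigroup that fixes $p$. Call $p$ *good* if $\mathcal E_p$ maps onto $G$. The empty list is good. We show that every good $p$ extends by one more cell.

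Let $F\subset\mathbb R^d$ be the set of values of the next cell among points of $Y$ that begin with $p$. Let $V$ be its affine hull. Started at $p$, each word of $U$ acts on this cell by an affine map. By compactness and Definition 2, the linear parts of these maps satisfy $|\det|\le\theta$ for a fixed $\theta<1$.

An element of $\mathcal E_p$ maps $F$ into $F$ by a pointwise limit of such maps. Convergence on $F$ implies convergence on $V$, so the element induces an affine self-map of $V$. If $V=\mathbb R^d$, this map also satisfies $|\det|\le\theta$.

The image $\Gamma$ of $\mathcal E_p$ in $\{\text{affine self-maps of }V\}\times G$ is a compact topological semigroup. Take an idempotent $\iota$ for which $\mathcal K=\iota\Gamma\iota$ is a compact group. The $G$-component of $\iota$ is trivial, so $\mathcal K$ maps onto $G$.

On $V$, the idempotent $\iota$ is a projection onto an affine subspace $V_0$. The determinant bound shows that it is not the identity of $\mathbb R^d$. Hence $\dim V_0\le d-1$.

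The compact group $\mathcal K$ acts affinely on $V_0$. By averaging, it fixes a point and preserves an inner product. It therefore acts through a compact subgroup of $O(d-1)$. That subgroup has no continuous surjection onto $G$, so the kernel of the action has nontrivial image in $G$. This image is normal, so it is all of $G$.

The kernel fixes every $h\in F\iota\subseteq F\cap V_0$. Hence $(p,h)$ is good.

**Conclusion.** After the last cell, we have a point of $Y$ that is fixed by some $(e,g)$ with $g\ne1$. This contradicts (3). ∎

## 6 Ablations

**The learning rate.** A language is *definite* if, for some $K$, membership of words of length at least $K$ depends only on their last $K$ letters. The next argument is of the kind that Rabin (1963) used for probabilistic automata.

**Proposition 2.** *Suppose that in each head $a_t$ is a scalar multiple of a fixed positive vector. Then the languages that can be recognized with a margin are exactly the definite ones.*

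*Proof.* The gate inputs are normalized, so all decays are at most some $\bar w<1$ and all writes are bounded. By (1), one fixed change of basis makes every transition of a head symmetric, with eigenvalues in $[w_0-1,\bar w]$. Each cell therefore contracts by a factor $\theta<1$ in a fixed norm. The states are bounded, and the coefficients are uniformly continuous on their closure.

Let two reachable configurations read the same letters. If the distance between their first $j-1$ cells tends to zero uniformly, the distance $\delta_t$ between their $j$th cells satisfies $\delta_{t+1}\le\theta\delta_t+o(1)$, also uniformly. By induction, a long enough common suffix brings the logits within $\gamma$ of each other. Their signs then agree.

Conversely, one window layer recognizes any definite language, and its $a_t$ is constant. ∎

The upper bound uses only uniform contraction in a fixed norm. It therefore also covers Gated DeltaNet with decay bounded below one, with or without negative eigenvalues. The regime in which Peng et al. proved stability thus has no reliable unbounded memory.

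**The strict gate ranges.** One might blame the failure on parity on sigmoids that never reach their endpoints. Replace the sigmoids in $w$ and $a$ by continuous functions onto $[0,1]$, so that $w\in[w_0,1]^d$ and $a\in[0,1]^d$.

**Proposition 3.** *With saturating gates and free head size, a regular language can be reliably recognized if and only if, for some $n$, the words $\sigma^n$ and $\sigma^{n+1}$ act identically on $Q$ for every letter $\sigma$. In particular, parity remains impossible.*

*Proof.* **Necessity.** The eigenvalues now lie in $[w_0-1,1]$. We claim that every bounded trajectory $(z_t)_{t\in\mathbb Z}$ under one letter is constant.

If the earlier cells are constant, the increments of the next cell satisfy $\delta_{t+1}=\delta_tA$ for a fixed $A$. Their component for eigenvalues of modulus below one vanishes, because $\delta_t=\delta_{t-s}A^s$ for every $s\ge0$. Their component for the eigenvalue $1$ is a bounded polynomial in $t$, hence constant. This constant is zero because the trajectory is bounded. The claim follows by induction.

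By compactness, $\|z\sigma^{t+1}-z\sigma^t\|\to0$ for every reachable $z$. The map $\pi$ of Lemma 5 is still continuous, so the DFA state is eventually constant.

**Sufficiency.** The words of $L$ with no run of length $n+1$ form a regular language satisfying (R). Take its network from Theorem 3. Put a window layer in front that marks each letter preceded by $n$ copies of itself.

On a marked letter, all later heads use $A=I$ and $v=0$. Otherwise the later layers ignore the added window. A marked letter equals its predecessor, so those layers repeat their previous answer. The network therefore processes the word with its runs cut to length $n$, which does not change membership in $L$. ∎

## 7 Conclusions

For reliable recognition of regular languages, strict stability imposes exactly two limits at a given head size, and RWKV-7 attains both. Its rank-one update, its clamp and the choice $c=1$ impose no further limit. Its negative eigenvalues add no language. The essential feature is the vector learning rate, which lets strictly stable transitions combine into expanding products.

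### 7.1 Limitations

**Arithmetic.** The constructions use exact real weights. We make no claim about rounding, or about whether training finds such weights.

**Size.** As in Peng et al. (2025), the MLPs implement lookup tables that may be exponentially large in the block length.

### 7.2 Future Work

Our proof that (G) is necessary uses bounded states. We do not know which groups a fixed head size can track when the states may grow. We also leave open which nonregular languages, if any, can be reliably recognized.
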